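\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,geometry,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\LL}{$\mathcal L$}
\newcommand{\FF}{$\mathcal F$}
\newcommand{\np}{$\mathcal{NP}$}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Block}{\textsc{Block}}
\newcommand{\Greedy}{\textsc{Greedy}}

\title{Leading a Nearly Optimal Knapsack Follower in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a Stackelberg knapsack game the leader \LL{} sets the profits or the weights of its own items, the follower \FF{} packs a knapsack, and \LL{} is paid for those of its items that are packed. When \LL{} controls profits, its problem is known to be inapproximable against a greedy follower and $\Sigma_2^p$-complete against an optimal one.

We show that an accurate follower need not be hard to lead. We construct a fully polynomial approximation scheme for the knapsack problem against which, for every fixed relative error $\delta$, an \emph{exactly optimal} strategy of \LL{} can be computed in polynomial time, with exponent $O(1/\delta)$. The leader may control profits, weights, or both. We assume that it announces integers, may withdraw items, and has an affine payoff for each item.

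For control of profits this yields an additive approximation scheme against the \emph{optimal} follower. Its error is $\eps$ times the optimum of the original knapsack instance, and its exponent is $O(1/\eps^2)$. Under the Exponential Time Hypothesis, both exponents are optimal up to a constant factor for general profits, the first among all followers with error $\delta$. If no item is offered at a loss, an additive scheme also exists for any number of followers with one resource, and for a fixed number of followers with a fixed number of resources. Unless $\mathcal P=\mathcal{NP}$, none exists for any number of followers with two resources.
\end{abstract}

\maketitle

\section{Introduction}

In a \emph{Stackelberg game} a leader \LL{} fixes some data of an optimization problem, a follower \FF{} solves that problem, and the solution determines the payoff of \LL. Such games are bilevel programs, which are \np-hard already in the linear case \cite{J}. If the follower's own problem is \np-hard, it is reasonable to let \FF{} run a publicly known approximation algorithm. Briest \textit{et al.}\ \cite{BGHV} introduced this model for pricing. They found optimal prices in polynomial time against the primal-dual $2$-approximation for vertex cover. Against the greedy $2$-approximation for the minimization knapsack problem they proved strong \np-hardness and gave a $(2+\eps)$-approximation.

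In the binary knapsack problem (KP) we are given items with profits and weights, and we look for a most profitable subset of weight at most $c$. Subset Sum is the case in which profits equal weights; see \cite{KPP}. Pferschy, Nicosia and Pacifici \cite{PNP18} studied a Subset Sum game in which \LL{} revises the coefficients of its items, either in the objective or in the constraint, while \FF{} runs \Greedy. Both variants are solvable in pseudopolynomial time, but neither has a constant-ratio approximation unless $\mathcal P=\mathcal{NP}$. They asked what happens for general profits and for an optimal follower.

The answers so far are mostly negative. General profits were treated in \cite{PNP19} for control of weights and in \cite{PNPS} for control of profits. Easy cases include fractional followers and, for control of weights, a truncated greedy rule that has no performance guarantee. Gr\"une \textit{et al.}\ \cite{GHRW} proved that control of profits against an optimal follower is $\Sigma_2^p$-complete. The main general guarantee for pricing is the logarithmic ratio of a single price \cite{BHK}, which requires access to the follower's optimal responses. Thus both \Greedy{} and the optimal follower are hard to lead, and one may suspect that every follower producing good integer solutions is.

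In this paper we show that this is false, and we determine what the follower's accuracy costs the leader. In the trading scenario of \cite{PNP18}, a client can select its portfolio by a fast rule that loses an arbitrarily small fixed fraction of the best return, and the trader can still compute its exactly optimal terms in polynomial time. The rule is an ordinary KP algorithm. It knows neither which items belong to the trader nor what the trader earns. We are not aware of an earlier knapsack approximation scheme with this property.

The rule is also a tool for dealing with the optimal follower. In the objective-control Subset Sum game it lets \LL{} come within $\eps c$ of the best payoff in polynomial time, for every fixed $\eps>0$. In contrast, the reduction in \cite{PNP18} shows that against \Greedy{} it is \np-hard to distinguish a payoff above $(1-\eps)c$ from one below $\eps c$. In this additive sense the optimal follower is the easier opponent.

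The closest algorithmic work concerns knapsack interdiction, a zero-sum game with approximation schemes by Caprara \textit{et al.}\ \cite{CCLW} (for profits equal to weights) and by Chen, Wu and Zhang \cite{CWZ}. Like the latter, we guess the large items and a few critical small items. In our games, however, the payoff depends on \emph{which} items are packed, and we optimize it exactly. We also use the classical separation into large and small items \cite{IK} and linear grouping \cite{FL}. Designing an approximation scheme to have a strategic property is familiar from mechanism design \cite{DN}.

The paper is organized as follows. Section~\ref{sec:def} defines the games. Section~\ref{sec:block} describes the follower's algorithm and solves the leader's problem against it, for integer offers and with exponent $O(1/\delta)$. Section~\ref{sec:obj} derives the additive scheme for control of profits. It also shows that, for general profits, both exponents are optimal under the Exponential Time Hypothesis (ETH). Section~\ref{sec:many} treats several followers and resources when no item is offered at a loss. Section~\ref{sec:concl} concludes.

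\subsection{Problem Definition}\label{sec:def}

The item set $N=\{1,\dots,n\}$ is partitioned into the \LL-items $L$ and the \FF-items $F$. The capacity $c$ is a positive integer. Each $j\in F$ has a fixed integer profit $p_j\ge0$ and weight $w_j\ge0$. For each $j\in L$ we are given a bounded rational polygon $P_j\subset\mathbb R^2_{\ge0}$, possibly a segment, and a rational affine function $g_j$. All numbers are encoded in binary, and $|I|$ is the length of the instance. We write $p(A)=\sum_{j\in A}p_j$, and similarly for other vectors.

An \emph{offer} consists of an integer point $(p_j,w_j)\in P_j$ for each $j\in L$. Integrality only fixes the unit of measurement: any finer precision is obtained by rescaling, at the cost of the additional digits. An item is \emph{active} if $p_j>0$ and $w_j\le c$. We assume that each $P_j$ contains an integer point making $j$ inactive, and we say that \LL{} \emph{withdraws} $j$ by choosing it.

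A \emph{follower} is a deterministic rule that maps each KP instance to a feasible set $A$, i.e., one with $w(A)\le c$. A feasible set is \emph{$\delta$-accurate} if its profit is at least $1-\delta$ times the optimum. A follower is $\delta$-accurate if all its answers are. The \emph{leader's problem} is to find an offer maximizing
\begin{equation}\label{eq:leader}
\sum_{j\in A\cap L}g_j(p_j,w_j),\qquad\text{where $A$ is the follower's answer to the offer.}
\end{equation}
This contains the two models of the literature.

\smallskip\noindent
\emph{1. Objective-control} \cite{PNP18,PNPS}. Weights are fixed. Item $j\in L$ has an integer value $\pi_j\ge0$, and $g_j=\pi_j-p_j$. We put $\pi_j=p_j$ for $j\in F$ and let $p_j$ range over $[0,2\pi(N)]$ for $j\in L$. The upper bound is harmless: a larger profit on an active item gives a negative payoff against every $\frac12$-accurate follower. The Subset Sum game is the case $\pi=w$.

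\smallskip\noindent
\emph{2. Constraint-control} \cite{PNP18,PNP19}. Profits are fixed and $w_j$ ranges over $[0,c+1]$. The payoff $g_j$ is either $w_j$ or its increase over a given original weight.

\section{Control of profits and weights}\label{sec:block}

\Greedy{} is hard to lead because its decision on a valuable item can depend on the exact total weight of many minor items. The following algorithm, \Block, also sorts the minor items by efficiency. It then glues them into a few blocks and retains only a short description of each block. It has an integer parameter $k\ge32$. Inactive items are ignored, although $n$ still counts them. If no item is active, the answer is empty.

\smallskip\noindent
\emph{Step 1 (scale).} For $u>0$ let
\[
\sigma(u)=\sum_{j\text{ active},\ p_jc>uw_j}\left\lfloor \frac{knp_j}{u}\right\rfloor .
\]
Let $U$ be the smallest number in $\{1,2,4,\dots\}$ with $\sigma(U)<kn$.

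\smallskip\noindent
\emph{Step 2 (rounding).} Put $q_j=\lfloor knp_j/U\rfloor$. An active item is \emph{large} if $q_j>n$ and \emph{small} if $1\le q_j\le n$. Items with $q_j=0$ are ignored. The \emph{rate} $r_j$ of a small item is $w_j/q_j$ rounded up to an integer power of $1+1/k$, with $r_j=0$ if $w_j=0$. Its \emph{key} is $(r_j,j)$.

\smallskip\noindent
\emph{Step 3 (blocks).} Scan the small items by lexicographically increasing key and add them to a current block. Close the block as soon as its $q$-sum is at least $n$. Stop when $3k$ blocks are closed or the items run out, and ignore the leftover small items. If block $b$ has $q$-sum $Q_b$ and is closed by item $j_b$, give it value $Q_b$ and weight $Q_br_{j_b}$. Note that $n\le Q_b<2n$.

\smallskip\noindent
\emph{Step 4 (selection).} The \emph{objects} are the large items $j$, with value $q_j$, weight $w_j$ and label $j$, and the blocks $b$, with label $n+b$. Rank sets of objects by decreasing value, breaking ties lexicographically by their incidence vectors on the labels. Return the items in the best-ranked set of weight at most $c$.

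\begin{theorem}\label{th:acc}
\Block{} is $(32/k)$-accurate and runs in time polynomial in $k$ and in the length of its input.
\end{theorem}

\begin{proof}
The function $\sigma$ is nonincreasing. An active item with $p_j>u$ contributes at least $kn$ to $\sigma(u)$, so $\sigma(1/2)\ge kn$. Moreover, $\sigma(u)<kn$ for $u>p(N)$. Hence $U\le2p(N)$, every active item has $p_j\le U$, and $U$ is the unique power of two with
\begin{equation}\label{eq:scale}
\sigma(U)<kn\le\sigma(U/2).
\end{equation}
There are $O(k\log(2nc))$ possible rates, each of polynomial encoding length. Step 4 is dynamic programming by values. This gives the running time. The weight given to a block is at least the total weight of its items, so the answer is feasible.

Let $z$ be the optimal profit. We claim that
\begin{equation}\label{eq:z}
U/4\le z<3U .
\end{equation}
In a feasible set, the items with $p_jc\le Uw_j$ have total profit at most $U$. The others have total profit at most $\frac{U}{kn}(\sigma(U)+n)<2U$. For the lower bound, the items counted in $\sigma(U/2)$ have total profit at least $U/2$. If they fit together, we are done. Otherwise take a minimal subset of them with weight above $c$. It has profit above $U/2$, and it splits into a feasible set and one active item. This proves \eqref{eq:z}.

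It follows that every feasible set has $q$-sum below $3kn$. Therefore
\begin{equation}\label{eq:few}
\text{every set of objects of weight at most $c$ has fewer than $3k$ members.}
\end{equation}

Let $A^*$ be an optimal set, $S$ its small items, and $t=q(S)<3kn$. We find blocks of total value at least $t-7n$ and total weight at most $w(S)$. If $t<5n$, take none. Otherwise take the longest initial sequence of blocks whose total value $t_0$ is at most $t-5n$. It has fewer than $3k$ blocks and leaves a $q$-sum of at least $5n$, so a further block exists. Hence $t_0>t-7n$.

To bound the weight, replace each small item $j$ in the sorted list by $q_j$ copies of its rate. This gives a sequence $R_1\le R_2\le\cdots$ with
\[
R_1+\dots+R_t\le\sum_{j\in S}q_jr_j\le(1+1/k)\,w(S).
\]
In the weight of its block, position $i\le t_0$ is charged the last rate of that block, which is at most $R_{i+2n}$. The chosen blocks therefore weigh at most
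\[
R_1+\dots+R_{t-3n}\le\Bigl(1-\frac{3n}{t}\Bigr)(R_1+\dots+R_t)\le\Bigl(1-\frac1k\Bigr)\Bigl(1+\frac1k\Bigr)w(S)\le w(S).
\]
Together with the large items of $A^*$, they form a candidate in Step 4. So the answer has profit at least
\[
\frac{U}{kn}\bigl(q(A^*)-7n\bigr)\ge z-\frac{8U}{k}\ge\Bigl(1-\frac{32}{k}\Bigr)z .\qedhere
\]
\end{proof}

We now turn to the leader. It may try to manipulate the scale, the rounding and the block boundaries, also with items that it does not intend to sell. The next theorem optimizes over all such strategies.

\begin{theorem}\label{th:lead}
Let $0<\delta\le1$ and $k=\lceil32/\delta\rceil$. Against the $\delta$-accurate follower \Block, the leader's problem \eqref{eq:leader} of Section~\ref{sec:def} can be solved exactly in time $(|I|/\delta)^{O(1/\delta)}$.
\end{theorem}

\begin{proof}
Withdrawing all \LL-items gives payoff $0$, and we keep this offer as a candidate. It remains to consider offers under which some item is active.

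\smallskip\noindent
\emph{Few large items suffice.}
Take any such offer, with scale $U$. Mark the large \LL-items that are packed; by \eqref{eq:few} there are fewer than $3k$. Also mark $k$ of the large \LL-items counted in $\sigma(U/2)$, or all of them if there are fewer. Withdraw every unmarked large \LL-item.

The sum $\sigma(U)$ does not increase. The sum $\sigma(U/2)$ is either unchanged or still contains $k$ terms exceeding $n$. By \eqref{eq:scale} the scale is still $U$, and so the blocks are unchanged. Step 4 has lost only objects that it did not select, and it gives the same answer. Thus we may restrict ourselves to offers with at most $4k$ large \LL-items.

\smallskip\noindent
\emph{Types.}
Fix $U$. The \emph{type} of an active pair $(p,w)$ with $p\le U$ consists of the number $\lfloor2knp/U\rfloor$, the truth values of $pc>Uw$ and $2pc>Uw$, and the rate if the item is small. Inactive pairs form one further type. There are $(k|I|)^{O(1)}$ types. The type of an item determines $q_j$, its contributions to $\sigma(U)$ and $\sigma(U/2)$, and its key if it is small.

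The integer points of an active type are described by a constant number of linear inequalities. Strict inequalities can be made non-strict by clearing denominators. We use Kannan's theorem \cite{K}: an integer linear program with $v$ variables and encoding length $\ell$ can be solved in time $v^{O(v)}\ell^{O(1)}$. With $v=2$ we find out which types occur in $P_j$. For each occurring type $\tau$ we compute the largest value $h_j(\tau)$ of $g_j$, together with a point attaining it. For the inactive type we treat $p=0$ and $w\ge c+1$ separately.

\smallskip\noindent
\emph{Signatures.}
The \emph{signature} of an offer lists:
\begin{itemize}
\item $U$, $\sigma(U)$ and $\sigma(U/2)$;
\item the set $G$ of at most $4k$ large \LL-items, with their types;
\item the closing items $j_1,\dots,j_s$, where $s\le3k$, with their types;
\item $Q_1,\dots,Q_s$ and the $q$-sum $Q_{s+1}$ of the leftover small items;
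\item the selected set $X$ of fewer than $3k$ objects.
\end{itemize}
These are $O(k)$ entries, each with $(k|I|)^{O(1)}$ possible values. We enumerate all such lists and keep those that pass the following tests, which every signature passes:
\begin{itemize}
\item \eqref{eq:scale} holds, and every active \FF-item has $p_j\le U$;
\item the closing items are distinct, lie outside $G$, and have small types with increasing keys, and those in $F$ have their true types;
\item $n\le Q_b<n+q_{j_b}$ for $b\le s$, and either $s=3k$ or $Q_{s+1}<n$.
\end{itemize}

Fix such a list. Assign a small item to the first $b\le s$ for which its key is at most the key of $j_b$, and to $s+1$ if there is none. We claim that an offer has this list as its signature if and only if:
\begin{enumerate}
\item[(i)] the items of $G$ and the closing items have the listed types, and all other \LL-items have types that are not large;
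\item[(ii)] the contributions of all items to $\sigma(U),\sigma(U/2),Q_1,\dots,Q_{s+1}$ add up to the listed numbers;
\item[(iii)] $X$ has weight at most $c$, and every set of fewer than $3k$ objects that is ranked before $X$ has weight above $c$.
\end{enumerate}
Necessity is clear. Conversely, (i), (ii) and \eqref{eq:scale} force the scale to be $U$. The inequalities $Q_b-q_{j_b}<n\le Q_b$ show by induction that block $b$ closes exactly at $j_b$. The last test shows that no further block is closed. Finally, (iii) and \eqref{eq:few} force Step 4 to select $X$.

\smallskip\noindent
\emph{The best offer with a given signature.}
The types of the items of $G$ are prescribed, so (ii) restricts only the types chosen on $L\setminus G$. The list also fixes the values of all objects, their ranking, and the weights of all objects outside $G$. So (iii) restricts only the weights chosen on $G$. The two parts can therefore be optimized independently.

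On $L\setminus G$, item $j$ with type $\tau$ earns $h_j(\tau)$ if it is small and assigned to a block of $X$, and $0$ otherwise. We run dynamic programming over these items, trying for each all types that occur in $P_j$ and are allowed by (i). A state is the vector of the $s+3$ partial sums in (ii), starting from the contributions of $F\cup G$. For each state we store the largest payoff. Every sum is an integer between $0$ and $2kn^2$, so there are $(kn)^{O(k)}$ states.

On $G$ we maximize $\sum_{j\in G\cap X}g_j(p_j,w_j)$ subject to $(p_j,w_j)\in P_j$, the prescribed types, and (iii). This is an integer linear program with at most $8k$ variables and encoding length $(k|I|)^{O(k)}$. Kannan's theorem solves it in time $(k|I|)^{O(k)}$.

We discard the list if either part is infeasible. The best offer over all remaining lists, or the initial candidate, is optimal.
\end{proof}

\section{Objective-control model}\label{sec:obj}

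In this section \LL{} controls only profits, and we compare with the best \emph{real} offer against an \emph{optimal} follower. Delete all items heavier than $c$. A real offer is a vector $x\in\mathbb R^N_{\ge0}$ that agrees with $\pi$ on $F$. A response $A$ then pays $(\pi-x)(A)$ to the leader. Put
\[
z(x)=\max\{x(A):w(A)\le c\},\qquad V=z(\pi).
\]
Let $\OPT$ be the largest payoff over all real offers and all optimal responses to them. It is attained, since maximizing the payoff for a fixed response is a linear program. We have $0\le\OPT\le V$, and we may assume $V\ge1$.

For $0<\theta<1$ let
\[
x^\theta=(1-\theta)x+\theta\pi,\qquad D_\theta(x)=\frac{z(x^\theta)-z(x)}{\theta}.
\]
The offer $x^\theta$ hands a share $\theta$ of the leader's payoff to the follower. That such sharing repairs small incentive errors is a known idea in pricing and contract design \cite{BBHM,DRT}. We need the following form of it.

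\begin{lemma}\label{lem:share}
Let $A$ be feasible and $\alpha\ge0$.
\begin{enumerate}
\item[(a)] If $x(A)\ge z(x)-\alpha$, then $(\pi-x)(A)\le D_\theta(x)+\alpha/\theta$.
\item[(b)] If $x^\theta(A)\ge z(x^\theta)-\alpha$, then $(\pi-x^\theta)(A)\ge(1-\theta)(D_\theta(x)-\alpha/\theta)$.
\item[(c)] Let $\delta=\theta^2/4$ and $g=(\pi-x)(A)\ge0$. Suppose that $A$ is $\delta$-accurate for $x$, or that $x(A)\ge z(x)-2\delta V$. Then every $\delta$-accurate response to $x^\theta$ pays at least $g-2\theta V$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\theta(\pi-x)(A)=x^\theta(A)-x(A)$ and $\pi-x^\theta=(1-\theta)(\pi-x)$. Now $x^\theta(A)\le z(x^\theta)$ gives (a), and $x(A)\le z(x)$ gives (b).

In (c) we have $x(A)\le\pi(A)\le V$. Either hypothesis then gives $z(x)\le2V$ and $x(A)\ge z(x)-2\delta V$. Also $z(x^\theta)\le2V$, by convexity of $z$. Apply (a) to $A$ and (b) to the response, both with $\alpha=2\delta V$. The payoff is at least $(1-\theta)(g-\theta V)$. Since $g\le V$, this is at least $g-2\theta V$.
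\end{proof}

\begin{theorem}\label{th:ptas}
In the Objective-control model, for rational $0<\eps\le1$, one can compute in time $(|I|/\eps)^{O(1/\eps^2)}$ a rational offer to which every $(\eps^2/100)$-accurate response pays at least $\OPT-\eps V$. In particular, this holds for an optimal follower under any tie-breaking.
\end{theorem}

\begin{proof}
Put $\theta=1/\lceil4/\eps\rceil$ and $\delta=\theta^2/4\ge\eps^2/100$. Let an offer $x^*$ and an optimal response $A^*$ attain $\OPT$. Then $x_j^*\le z(x^*)\le\pi(A^*)\le V$ for all $j$.

Round $x^*$ down to multiples of $\delta/n$, obtaining $x$. The entries on $F$ do not change, because $n/\delta$ is an integer. We have $x(A^*)\ge z(x)-\delta$ and $(\pi-x)(A^*)\ge\OPT$. By Lemma~\ref{lem:share}(c), every $\delta$-accurate response to $x^\theta$ pays at least $\OPT-2\theta V$. The entries of $x^\theta$ are multiples of $\theta\delta/n$ and lie in $[0,V]$.

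Measure all profits in units of $\theta\delta/n$, so that $x^\theta$ and $\pi$ are integer offers. By Theorem~\ref{th:lead}, compute an optimal integer offer $y$ against the $\delta$-accurate follower \Block. Its payoff is at least $\OPT-2\theta V$. It is also nonnegative, because the offer $\pi$ pays $0$. Output $y^\theta$. By Lemma~\ref{lem:share}(c), every $\delta$-accurate response to it pays at least $\OPT-4\theta V\ge\OPT-\eps V$.
\end{proof}

In the Subset Sum game $V\le c$. In general, let $f$ be the best profit that \FF{} can obtain from $F$ alone. Lemma~\ref{lem:share}(b), with $x=0$ on $L$ and $\theta=1/2$, gives $\OPT\ge V/2-f$. So the payoff in Theorem~\ref{th:ptas} is at least $(1-2\eps)\OPT-2\eps f$. This is a multiplicative approximation scheme on instances where $\OPT$ is at least a fixed fraction of $f$.

The square in the exponent might look like an artifact of Lemma~\ref{lem:share}. One might also hope for an equally accurate follower that is much cheaper to lead than \Block. The next theorem rules out both improvements. We use the following standard consequence of ETH, obtained from the sparsification lemma \cite{IPZ} and the textbook reduction from 3-SAT. There is a constant $\gamma_0>0$ such that Subset Sum with $\nu$ numbers cannot be decided in time $2^{\gamma_0\nu}$ times a polynomial in the input length.

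\begin{theorem}\label{th:lower}
Assume ETH. There is a constant $\gamma>0$ such that, in the Objective-control model with general profits, the following holds for all sufficiently small fixed rationals $\eps,\delta>0$.
\begin{enumerate}
\item[(a)] No algorithm with running time $O(|I|^{\gamma/\eps^2})$ always finds an offer to which some optimal response pays at least $\OPT-\eps V$.
\item[(b)] There is no $\delta$-accurate follower, efficient or not, against which the leader's problem can be solved in time $O(|I|^{\gamma/\delta})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\rho=\lfloor1/(400\eps)\rfloor\ge2$ and $s=2\rho^2$. The idea is that an exact fit of $\rho^2$ items gives the follower a bonus of order $V/\rho^2$, and the leader can turn this bonus into a gain of order $V/\rho$.

Take a Subset Sum instance with positive numbers $b_1,\dots,b_\nu$ and target $b$. As usual for lower bounds of this kind (cf.\ \cite{PW}), split the numbers into $\rho^2$ groups of size at most $\lceil\nu/\rho^2\rceil$. For each subset $Y$ of group $i\in\{1,\dots,\rho^2\}$, create the number $Z^i+\sum_{l\in Y}b_l$. Call the new numbers $a_1,\dots,a_m$, where $m\le\rho^22^{\lceil\nu/\rho^2\rceil}$. Take $Z=m(1+\sum_lb_l)+b+1$, so that no carries occur in base $Z$, and put $T=b+\sum_{i=1}^{\rho^2}Z^i$. Some of the $a_j$ sum to $T$ if and only if we have a YES-instance, and any such collection has exactly $\rho^2$ members.

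\smallskip\noindent
\emph{The game.}
Let $K=\sum_ja_j+T+2$ and $c=3sK$. Put $T_t=T+1$ for $t<s$ and $T_s=T$. The items are as follows.
\[
\begin{array}{llll}
\text{owner}&\text{items}&\text{weight}&\pi\\\hline
\mathcal L&\text{number items } j=1,\dots,m&K-a_j&5s-2\rho\\
\mathcal L&\rho^2\text{ plain items}&K&5s\\
\mathcal F&e_t,\ t=0,\dots,s&c-tK&15s^2-st-t^2\\
\mathcal F&e'_t,\ t=1,\dots,s&c-tK+T_t&15s^2-st-t^2+\rho^2
\end{array}
\]
For $S\subseteq L$, let $n_0(S)$ count its number items and let $a(S)$ be the sum of their numbers. Then $w(S)=|S|K-a(S)$, with $0\le a(S)<K$. For feasible $S$, let $v(S)$ be the largest $\pi(A)$ over feasible sets $A$ with $A\cap L=S$.

At most one \FF-item fits, since each weighs more than $c/2$. Suppose $t=|S|\le s$. Then no \FF-item with index below $t$ fits with $S$, the item $e_t$ fits, and $e'_t$ fits if and only if $a(S)\ge T_t$. Items with larger index are less profitable than $e_t$, because $s>\rho^2$. Hence
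\[
v(S)=15s^2+4st-t^2-2\rho\,n_0(S)+\rho^2\beta(S),
\]
where $\beta(S)=1$ if $a(S)\ge T_{|S|}$ and $\beta(S)=0$ otherwise. For $R\subseteq S$ with $|R|=i$, this gives
\begin{equation}\label{eq:diff}
v(S)-v(S\setminus R)=(4s-2t)i+i^2-2\rho\,n_0(R)+\rho^2\bigl(\beta(S)-\beta(S\setminus R)\bigr).
\end{equation}
If $S$ is feasible and $|S|>s$, then no \FF-item fits with it and $|S|\le3s$. So $v(S)\le15s^2=v(\emptyset)$. Altogether $V\le19s^2=76\rho^4$.

Write $\mu=\pi-x$ for the leader's margins. An optimal follower chooses $S$ to maximize $v(S)-\mu(S)$, and \LL{} earns $\mu(S)$.

\smallskip\noindent
\emph{YES-instance.}
Let $S$ consist of the plain items and $\rho^2$ number items with sum $T$. Then $|S|=s$ and $\beta(S)=1$, while $\beta$ vanishes on all proper subsets of $S$. Offer $x_j=3s-2\rho$ on $S$ and $x_j=0$ on $L\setminus S$. For nonempty $R\subseteq S$ of size $i$, equation \eqref{eq:diff} and $i^2+\rho^2\ge2\rho i$ give
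\[
v(S)-v(S\setminus R)\ge(2s+2\rho)i-2\rho\,n_0(R)=\mu(R).
\]
Items of profit $0$ cannot improve a response, so $S$ is an optimal choice for \FF. Therefore $\OPT\ge\mu(S)=2s^2+2\rho^3$.

\smallskip\noindent
\emph{NO-instance.}
Let $S$ be an optimal choice under any offer, and let $t=|S|$. Then $\mu(R)\le v(S)-v(S\setminus R)$ for all $R\subseteq S$. If $t>s$, this gives $\mu(S)\le0$, so assume $t\le s$.

No set has sum $T$, so $\beta$ now only records whether the sum exceeds $T$. It is therefore unaffected by removing a plain item. By \eqref{eq:diff}, each plain item in $S$ has margin at most $4s-2t+1$. A set $R\subseteq S$ of $i$ number items has
\[
\mu(R)\le(4s-2t)i+(\rho-i)^2 .
\]
Partition the number items of $S$ into sets of size $\rho$ and at most one smaller set. Summing all these bounds gives $\mu(S)\le(4s-2t)t+2\rho^2$. Therefore $\OPT\le2s^2+2\rho^2$.

\smallskip\noindent
\emph{Proof of (a).}
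The two bounds on $\OPT$ differ by at least $\rho^3$, and $\rho^3>4\eps V$. Let $x$ be an offer as in (a). We cannot afford to compute the optimal response to it, so we proceed as follows. With a fully polynomial scheme for KP, compute
\[
z^-\in[(1-\eps^2)z(x^\eps),\,z(x^\eps)],\qquad z^+\in[z(x),\,(1+\eps^2)z(x)],
\]
and put $E=(1-\eps)(z^--z^+)/\eps$. By Lemma~\ref{lem:share}(b) we always have $E\le(1-\eps)D_\eps(x)\le\OPT$.

In a YES-instance some optimal response to $x$ has positive payoff. Hence $z(x)\le V$ and $z(x^\eps)\le V$. Lemma~\ref{lem:share}(a) gives $D_\eps(x)\ge\OPT-\eps V$, and so
\[
E\ge(1-\eps)(\OPT-3\eps V)\ge\OPT-4\eps V .
\]
Thus the test $E>2s^2+2\rho^2$ decides the Subset Sum instance.

For fixed $\rho$, the length $|I|$ is at most $2^{\nu/\rho^2}$ times a polynomial in the original length. If $x$ is found in time $O(|I|^e)$ with $e\ge1$, the whole procedure takes time $O(|I|^{Ce})$ for an absolute constant $C$. ETH forces $Ce/\rho^2>\gamma_0$, that is, $e=\Omega(1/\eps^2)$.

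\smallskip\noindent
\emph{Proof of (b).}
Suppose that the leader's problem against some $\delta$-accurate follower can be solved in time $O(|I|^e)$ with $e\ge1$. Let $\theta$ be the smallest reciprocal of an integer with $\theta^2/4\ge\delta$, and put $\eps=4\theta=O(\sqrt\delta)$. The proof of Theorem~\ref{th:ptas} uses only the accuracy of \Block{} and an optimal offer against it, so it applies to this follower as well. The rescaling adds $O(\log n)$ bits to each number. We obtain an algorithm as in (a) with exponent $O(e)$. Hence $e=\Omega(1/\eps^2)=\Omega(1/\delta)$.
\end{proof}

\section{Several followers and several resources}\label{sec:many}

We keep the Objective-control model, but let every item have a weight vector $w_j\in\mathbb Z^d_{\ge0}$. There are $m$ optimal followers. Follower $i$ has its own items $F_i$, its own capacity vector, and a rational probability $\omega_i$. Every follower may pack a copy of each \LL-item. The leader makes one real offer $x$ to all of them and maximizes its expected payoff. In this section we require $0\le x_j\le\pi_j$ for $j\in L$, so no item is offered at a loss.

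Let $z_i(x)$ be the optimum of follower $i$. Put $\bar z(x)=\sum_i\omega_iz_i(x)$ and $V=\max_iz_i(\pi)$. As before, $\OPT$ refers to tie-breaking in favor of \LL. Here $n$ denotes $|L|$.

\begin{theorem}\label{th:many}
Fix $d$ and $\eps>0$, and suppose that $d=1$ or that $m$ is fixed. Among offers with $0\le x\le\pi$, one can compute in polynomial time one whose expected payoff is at least $\OPT-\eps V$ under any tie-breaking.
\end{theorem}

\begin{proof}
For fixed $d$, the $d$-dimensional KP has a polynomial time approximation scheme \cite{FC}. Use it to find $U$ with $V\le U\le2V$. We may assume that $V>0$ and that $\eps\le1$ is rational. Put $\theta=\eps/2$ and $\eta=1/\lceil22d/\theta^2\rceil$.

Call a pair $(x,y)$ of nonnegative vectors on $L$ \emph{admissible} if $y\le\pi$ and $y\le x^\theta$. The last condition is equivalent to $\theta(\pi-y)\ge(1-\theta)(y-x)$. If $B$ is an optimal response of follower $i$ to $y$, then $(y-x)(B\cap L)\ge z_i(y)-z_i(x)$. So for an admissible pair the offer $y$ earns at least
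\begin{equation}\label{eq:pair}
\frac{1-\theta}{\theta}\bigl(\bar z(y)-\bar z(x)\bigr).
\end{equation}
We look for a pair that makes this large.

\smallskip\noindent
\emph{A good pair of small total value.}
Let $x^*$ be an optimal offer and $y^*=(x^*)^\theta$, so that $x^*\le y^*\le\pi$. Lemma~\ref{lem:share}(a) holds for each follower, with the same proof, and gives $\bar z(y^*)-\bar z(x^*)\ge\theta\,\OPT$.

We claim that there is a set $S\subseteq L$ with $y^*(S)\le CU$, for a constant integer $C$, such that setting $y^*$ to zero outside $S$ lowers each $z_i(y^*)$ by at most $\eta U$. If $m$ is fixed, take the \LL-items in the $m$ responses to $y^*$, with $C=m$. If $d=1$, take for each $l=1,\dots,1/\eta$ a lightest subset of $L$ with $y^*$-value at least $l\eta U$, provided it exists and fits into the largest knapsack. Each of these sets has value at most $V$. The \LL-part of any response can be replaced by one of them, or by the empty set, without adding weight and with loss at most $\eta U$. So their union works, with $C=1/\eta$.

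Set both $x^*$ and $y^*$ to zero outside $S$. Then round $x^*$ up and $y^*$ down to multiples of the unit $\eta U/n$. The resulting pair $(x,y)$ is admissible, and
\begin{equation}\label{eq:good}
\bar z(y)-\bar z(x)\ge\theta\,\OPT-3\eta U .
\end{equation}
Measured in this unit, $x$ and $y$ are integer vectors with sums at most $Kn$, where $K=C/\eta+1$ is a constant.

\smallskip\noindent
\emph{Sketches.}
Let $q\ge0$ be an integer vector with $q(L)\le Kn$. Define large and small items as in \Block. For each resource $l$, sort the small items by $r_{lj}=w_{lj}/q_j$, breaking ties by index. Cut the whole list into blocks, closing a block when its $q$-sum reaches $n$, and keep a final incomplete block as well. There are at most $K+1$ blocks per resource. A \emph{cell} is an intersection of $d$ blocks, one for each resource. The \emph{sketch} of $q$ lists the large items and the last item of every block, with their $q$-values, and the $q$-sum of every cell.

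We claim that two vectors with the same sketch give values of $z_i$ that differ by at most $3dn$ units, that is, by at most $3d\eta U$. Fix a feasible choice of large items and items of $F_i$, with residual capacity vector $t$. Let $\psi$ be the best $q$-value of small items that fit into $t$, and let $\Lambda$ be the value of the linear relaxation. A basic solution has at most $d$ fractional variables, so $\Lambda-dn\le\psi\le\Lambda$. By duality, with $a^+=\max\{a,0\}$,
\[
\Lambda=\min_{\lambda\ge0}\Bigl\{\lambda\cdot t+\sum_{j\text{ small}}q_j\Bigl(1-\sum_{l=1}^d\min\{1,\lambda_lr_{lj}\}\Bigr)^{+}\Bigr\}.
\]
Truncating the terms $\lambda_lr_{lj}$ at $1$ does not change the positive part.

Replace each $r_{lj}$ by the ratio of the last item in its block for resource $l$. The resulting minimum $\hat\Lambda\le\Lambda$ depends only on $t$ and the sketch. For fixed $\lambda$ and $l$, let $u_b$ be the value of $\min\{1,\lambda_lr_{lj}\}$ at the last item of block $b$, and put $u_0=0$. The replacement in block $b$ lowers the sum by at most $2n(u_b-u_{b-1})$. These terms add up to at most $2n$ for each resource, so $\hat\Lambda\ge\Lambda-2dn$. Thus $\hat\Lambda-dn\le\psi\le\hat\Lambda+2dn$. Maximizing over the fixed choice proves the claim.

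\smallskip\noindent
\emph{The algorithm.}
A sketch has a constant number of entries of polynomial range. Enumerate all pairs of such lists, each with total $q$-sum at most $Kn$. Once a list is fixed, the value $q_j\in\{1,\dots,n\}$ of any unlisted item determines its cell. We forbid the value if it would place the item beyond a final block. The value $q_j=0$ contributes to no cell. Admissibility is a condition on each item separately.

Dynamic programming over the items, with at most $2(K+1)^d$ partial cell sums as its state, therefore finds an admissible pair with the listed values and cell sums whenever one exists. For the sketches of the pair in \eqref{eq:good} it succeeds. The pair it finds has the same sketches, since the blocks have the same sums and the same last items. By the claim, this pair has $\bar z(y)-\bar z(x)\ge\theta\,\OPT-(3+6d)\eta U$.

For all pairs found, the values $z_i$ are $O(U)$. The scheme of \cite{FC} thus estimates $\bar z(y)-\bar z(x)$ within $\eta U$. The pair with the best estimate satisfies
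\[
\bar z(y)-\bar z(x)\ge\theta\,\OPT-(5+6d)\eta U\ge\theta\,\OPT-\theta^2V .
\]
By \eqref{eq:pair}, its offer $y$ earns at least $(1-\theta)(\OPT-\theta V)\ge\OPT-\eps V$.
\end{proof}

The alternative in the hypothesis of Theorem~\ref{th:many} cannot be dropped.

\begin{theorem}\label{th:two}
Let $d=2$ and let $m$ be part of the input. Unless $\mathcal P=\mathcal{NP}$, there is an $\eps>0$ for which the guarantee of Theorem~\ref{th:many} cannot be achieved in polynomial time.
\end{theorem}

\begin{proof}
Guruswami \textit{et al.}\ \cite{GHK} proved that the following problem is APX-hard. A seller prices $n$ products in unlimited supply so as to maximize revenue. Customer $i$ has a nonempty set $J_i$ of products and a budget $b_i\in\{1,2\}$, and buys a cheapest product in $J_i$ if its price is at most $b_i$. Prices may be restricted to $[0,2]$.

Product $j$ becomes an \LL-item with $\pi_j=2$ and $w_j=(2n+j,\,3n-j)$. Its price is $2-x_j$. Each customer becomes a follower with probability $1/m$ and capacity $c=(10n,10n)$. For each $j\in J_i$, follower $i$ owns an item of weight $c-w_j$ and profit $11$. It also owns an item of weight $c$ and profit $13-b_i$.

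The \LL-items alone give profit at most $10$, and no two items of $F_i$ fit together. So the follower packs exactly one item of $F_i$. The vectors $w_j$ are distinct and have the same coordinate sum, so the item of weight $c-w_j$ leaves room only for item $j$. Follower $i$ therefore compares $13-(2-x_j)$, for $j\in J_i$, with $13-b_i$. With ties broken in favor of \LL, it behaves exactly like customer $i$.

Here $V=13$, and $\OPT\ge1$ by pricing every product at $1$. An additive error of $\eps V$ is thus a relative error of at most $13\eps$. For small $\eps$ this contradicts APX-hardness.
\end{proof}

\section{Conclusions}\label{sec:concl}

The hardness of the Stackelberg knapsack game depends on how the follower computes its solution. For every fixed $\delta>0$ there is an efficient $\delta$-accurate follower against which optimal integer offers can be found in polynomial time, for control of profits, of weights, or of both. Under ETH, the best exponent achievable with any follower of this accuracy is $\Theta(1/\delta)$. For control of profits against an optimal follower, the best exponent for additive error $\eps V$ is $\Theta(1/\eps^2)$, again under ETH. The constants in our exponents are large, and we make no claim of practical efficiency.

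Several questions remain. Our lower bound uses general profits, so the Subset Sum game may admit an additive scheme whose exponent does not depend on $\eps$. The sharing argument of Section~\ref{sec:obj} does not apply to control of weights, and we obtain no guarantee against an optimal follower in that model. Finally, we do not know whether Theorem~\ref{th:lead} extends to every fixed number of resources.

\begin{thebibliography}{99}

\bibitem{BBHM} M.-F. Balcan, A. Blum, J. D. Hartline, Y. Mansour. Mechanism design via machine learning. \emph{Proc. FOCS}, 2005.

\bibitem{BGHV} P. Briest, L. Gual\`a, M. Hoefer, C. Ventre. On Stackelberg pricing with computationally bounded customers. \emph{Networks} 60, 2012.

\bibitem{BHK} P. Briest, M. Hoefer, P. Krysta. Stackelberg network pricing games. \emph{Algorithmica} 62, 2012.

\bibitem{CCLW} A. Caprara, M. Carvalho, A. Lodi, G. J. Woeginger. A study on the computational complexity of the bilevel knapsack problem. \emph{SIAM J. Optim.} 24, 2014.

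\bibitem{CWZ} L. Chen, X. Wu, G. Zhang. Approximation algorithms for interdiction problem with packing constraints. \emph{Proc. ICALP}, 2022. arXiv:2204.11106.

\bibitem{DN} S. Dobzinski, N. Nisan. Mechanisms for multi-unit auctions. \emph{J. Artificial Intelligence Res.} 37, 2010.

\bibitem{DRT} P. D\"utting, T. Roughgarden, I. Talgam-Cohen. The complexity of contracts. \emph{SIAM J. Comput.} 50, 2021.

\bibitem{FL} W. Fernandez de la Vega, G. S. Lueker. Bin packing can be solved within $1+\eps$ in linear time. \emph{Combinatorica} 1, 1981.

\bibitem{FC} A. M. Frieze, M. R. B. Clarke. Approximation algorithms for the $m$-dimensional 0--1 knapsack problem: worst-case and probabilistic analyses. \emph{European J. Oper. Res.} 15, 1984.

\bibitem{GHRW} C. Gr\"une, D. Henke, E. Rotenberg, L. Wulf. The complexity of Stackelberg pricing games. \emph{Proc. ESA}, 2026. arXiv:2511.05700.

\bibitem{GHK} V. Guruswami, J. D. Hartline, A. R. Karlin, D. Kempe, C. Kenyon, F. McSherry. On profit-maximizing envy-free pricing. \emph{Proc. SODA}, 2005.

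\bibitem{IK} O. H. Ibarra, C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. \emph{J. ACM} 22, 1975.

\bibitem{IPZ} R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.} 63, 2001.

\bibitem{J} R. G. Jeroslow. The polynomial hierarchy and a simple model for competitive analysis. \emph{Math. Programming} 32, 1985.

\bibitem{K} R. Kannan. Minkowski's convex body theorem and integer programming. \emph{Math. Oper. Res.} 12, 1987.

\bibitem{KPP} H. Kellerer, U. Pferschy, D. Pisinger. \emph{Knapsack Problems}. Springer, 2004.

\bibitem{PW} M. P\u{a}tra\c{s}cu, R. Williams. On the possibility of faster SAT algorithms. \emph{Proc. SODA}, 2010.

\bibitem{PNP18} U. Pferschy, G. Nicosia, A. Pacifici. On a Stackelberg subset sum game. arXiv:1801.03698; \emph{Electron. Notes Discrete Math.} 69, 133--140, 2018.

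\bibitem{PNP19} U. Pferschy, G. Nicosia, A. Pacifici. A Stackelberg knapsack game with weight control. \emph{Theoret. Comput. Sci.} 799, 149--159, 2019.

\bibitem{PNPS} U. Pferschy, G. Nicosia, A. Pacifici, J. Schauer. On the Stackelberg knapsack game. \emph{European J. Oper. Res.} 291, 2021.

\end{thebibliography}

\end{document}
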